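# Certified Territory under Positional Superko: One Ko and One Seki Make It PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Go solvers end a search early by certifying territory, and they save further work by skipping moves inside it. Kharma and Schintke recently made both steps sound under positional superko (PSK). They also found that a skipped move is occasionally needed. We show that such moves can encode any problem in PSPACE. We construct positions on large rectangular boards, reached without captures, in which their pure-eye analysis certifies everything except one ko and one seki. The komi and everything outside Black's certified area depend only on the board size. White wins all of these positions under a basic ko rule in which a pass lifts the ban and three passes end the game. Under PSK, deciding the winner is PSPACE-hard. Hence certified territory cannot be replaced by a few efficiently computable counters unless PSPACE ⊆ P/poly. Nor can a polynomial-time rule that keeps one tempo move be complete unless NP = PSPACE. The main step shows that the Maker–Breaker cycle game, which is easy on graphs, is PSPACE-complete on planar hypergraphs with edges of size at most three.

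## 1 Introduction

Exact Go solvers depend on recognizing the parts of the board whose owner is decided. Benson's algorithm finds chains that cannot be captured [Benson, 1976]. The *pure-eye analysis* of Kharma and Schintke [2026] adds territory that its owner can secure under PSK. With it, their solver Sanko finds the values of boards with up to 30 points.

Deciding the owner does not make the moves inside a territory irrelevant. Such a move changes the board, so it can lift a superko ban. Sanko's pruning therefore keeps one of these moves per node as a *tempo move*. Its authors report two related effects. On 1×12 their pruning loses a win that needs an eye-filling sacrifice. On 4×7 the line that is optimal under basic ko fails, because Black has no safe move with which to lift a ko ban.

One might hope to close this gap by finer bookkeeping. A solver could count the spare moves in each territory, or choose its tempo move more carefully. We show that neither approach works in general, under standard complexity assumptions. Our contributions are:

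- **A hard cycle game** (Section 3). Two players alternately take edges of a planar hypergraph, each of size at most three, and the first player tries to build a cycle. We prove that this game is PSPACE-complete.
- **Hardness inside certified territory** (Section 4). Go under PSK is PSPACE-hard even if the whole instance lies in Black's certified area and only five chains, forming one ko and one seki, are uncertified. Under basic ko, as defined in Section 2, White wins every one of these positions.
- **Limits on static knowledge and pruning** (Section 5). No polynomial-time summary of logarithmic length can stand in for certified territory, unless PSPACE ⊆ P/poly. No polynomial-time choice of a single tempo move is complete, unless NP = PSPACE.

Full proofs are in Appendix A.

## 2 Background

We use the rules of Kharma and Schintke [2026]. Suicide is illegal, and passing is always allowed. Under *PSK*, a stone may not recreate an earlier board, and two consecutive passes end the game. The final board is scored by area, with all stones counted as alive. The *margin* is Black's area minus White's. Black wins if it exceeds the komi.

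By *basic ko* we mean the following variant. A stone may not recreate the board that preceded the opponent's last move, where a pass counts as a move. Three consecutive passes end the game. This models the two conventions of MIGOS [van der Werf and Winands, 2009] to which Kharma and Schintke trace the disagreement on 4×7.

We recall the pure-eye analysis for Black. White's is symmetric. A *region* is a connected component of the points that hold no Black stone. It is a *pure eye* of a chain if each of its points touches that chain. The set $X^*$ is the largest set of Black chains, each of which has two pure eyes bordered only by members of the set. The territory $T^*$ consists of the regions that are bordered only by $X^*$ and all of whose points touch $X^*$. We call the points of $X^*$ and $T^*$ *certified*. Black can secure an area of $|X^*|+|T^*|$, provided that no Black stone was ever captured on $T^*$ and Black has not just passed [Kharma and Schintke, 2026, Lemma 1].

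We reduce from the truth of quantified Boolean formulas, which is PSPACE-complete [Stockmeyer and Meyer, 1973]. We also use the following drawing theorem. A planar graph with $\nu$ vertices and maximum degree four can be drawn in polynomial time on an $O(\nu)\times O(\nu)$ grid, with its edges as internally disjoint grid paths [Tamassia and Tollis, 1989].

## 3 The Cycle Game

**Definition 1.** Let $\Gamma$ be a plane bipartite graph whose two classes are called *nodes* and *links*. Every link is adjacent to two or three nodes, and we write it as the set of these nodes. In the *cycle game*, Maker (he) and Breaker (she) alternately take a free link, with Maker first. Maker wins if his links, together with the nodes, contain a cycle.

An extra link never harms its owner, so we may allow both players to skip turns.

**Theorem 1 (Cycle game).** *Deciding whether Maker wins the cycle game is PSPACE-complete.*

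We first put the formula into a planar form. A *row program* acts on a sequence of literals that is empty at the start and at the end. It has five operations:

- *Guess* and *challenge* insert the two literals of a new variable side by side. The variable is existential for a guess and universal for a challenge.
- *Copy* doubles an entry, and *drop* removes one.
- *Check* removes one to three consecutive entries and records their disjunction as a clause.

The formula of the program is the conjunction of these clauses, with the variables quantified in order of insertion.

**Lemma 1 (Row programs).** *Every quantified Boolean formula can be turned into an equivalent row program in polynomial time.*

We draw $\Gamma$ from bottom to top along a vertical *spine* of blocks. The spine splits the current row into a left and a right stack, whose tops face it. Each entry is a wire that starts at a *literal node* and runs upwards. Copying branches a wire, and dropping ends it. At the end, every wire is contracted into its literal node.

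| Part | Links |
|---|---|
| existential selector | $h=\{p,v,\ell\}$, $h'=\{q,v,\ell'\}$ |
| universal selector | $t=\{q,v,r\}$, $h=\{p,w,\ell\}$, $h'=\{v,w,\ell'\}$, $e=\{r,w\}$ |
| test | $c=\{v,x,u\}$, $d=\{u,y\}$ |
| exit | $a=\{x,p',q'\}$, and $b=\{v,p'\}$ or $b=\{v,q'\}$ |
| switch or fork | $o_1=\{y,z,y_1\}$, $o_2=\{y,z,y_2\}$ |

*Table 1: The parts of $\Gamma$.*

```
        p'--a--q'                      p'---a--q'
            |  |                       |    |
            x  b                       b    x
            |  |                       |    |
   y--d--u--c  |                       |    c--u--d--y
            |  |                       |    |
        +---v--+            l'--h'-----+----v
        |      |                |           |
     l--h      h'--l'           w---e---r---t
        |      |                |           |
        p      q             l--h           |
                                |           |
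                                p           q
```

*Figure 1: A block with an existential selector (left) and one with a universal selector (right). Each + is part of the node $v$.*

A *block* consists of a selector, a test and an exit (Table 1, Figure 1). Its nodes $p',q'$ are the nodes $p,q$ of the next block. In the first block, $p=q$ is the *root* $\rho$. The last block has no exit, and a *closing link* $f=\{x,\rho\}$ runs from it around the drawing.

A *switch* joins existing nodes $y_1,y_2$ to a new node $y$. A *fork* joins an existing node $y$ to new nodes $y_1,y_2$. In both, $z$ is a new node that is used nowhere else. Every selector and every fork carries a Boolean variable. Its complementary literal nodes are $\ell,\ell'$ or $y_1,y_2$. The *link of a literal* is the selector or fork link that introduces it.

Every block has a *clause* of one to three neighbouring literals on one side of the spine. For one literal, the node $y$ of the test is that literal node. Otherwise $y$ is joined to the literals by one or two switches. The link $b$ lies on the other side. There are four kinds of blocks, and the first two also occur mirrored:

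- A *constant block* has the clause $(\ell)$ and pushes $\ell$ on the left.
- A *shift block* pops an entry $A$ on the left, has the clause $(A\vee\ell)$, and pushes $\ell'$ on the right.
- A *check block* pops its clause on the left and pushes nothing.
- A *universal block* follows a mirrored constant block and pops that constant as its clause. It pushes $\ell$ and $\ell'$ on the left.

Only the last kind has a universal selector. Shift blocks move the spine to the place of the next operation. A check uses a check block, and a challenge uses a universal block. A guess uses a constant block, then a fork that replaces the constant by two literals, and then two shift blocks that move both literals across. No two edges cross.

*Proof sketch for Theorem 1.* Maker walks up the spine with a threat at every move. He chooses the existential values, and Breaker's forced answers choose the universal ones. Taking $c$ threatens $d$ if the clause is true. At the last test he threatens both $d$ and $f$. If a clause is false, or if Maker leaves the intended order, Breaker can cut the spine and finish by pairing. ∎

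## 4 Certified Territory under Superko

**Theorem 2 (Certified territory).** *From a quantified Boolean formula $\Phi$ one can compute, in polynomial time, a position on a rectangular board with Black to move, a komi, and a history without captures, such that:*

1. *The pure-eye analysis certifies every point except those of five chains and their liberties. These form one ko and one seki.*
2. *The komi, the set of points certified for Black, and all stones outside this set depend only on the board size.*
3. *Under basic ko, White wins.*
4. *Under PSK, Black wins if and only if $\Phi$ is true.*
5. *Under PSK, Black loses if he never plays in his certified territory.*

The position has two parts. A *maze* inside Black's territory holds the cycle game, with Black as Maker. A fixed *frame* makes White need $k$ tempo moves, which she can find only in the maze.

**Lemma 2 (Maze).** *There is an integer constant $\gamma$ with the following property. Take a position of the cycle game with $M\ge1$ links in which Maker has no cycle. In polynomial time one can compute $k\ge M$ and an $n\times n$ pattern with a Black border, where $n=\gamma k$, such that:*

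- *(a) Every Black chain has two one-point eyes of its own. The non-Black points other than such eyes form a single region, the maze. Each of its points touches a Black stone.*
- *(b) The maze has $2k+1$ empty points, no two of them adjacent. There is one link point for each free link. The others are leaves, which have only one neighbour in the maze. Every White chain touches at least $2M$ leaves.*
- *(c) Removing a set of link points and leaves disconnects the maze if and only if these links, added to Maker's, give him a cycle.*

Put
$$m=k+1,\qquad L=2n^2+2,\qquad C=8L.$$
The board has $n+14$ rows and $C$ columns. The last $n$ rows contain the pattern of Lemma 2 and are otherwise Black. The first 14 rows are the frame (Table 2, Figure 2).

| Rows | Contents, by column |
|---|---|
| 1 | Black up to $L+1$ and White beyond, except that $1$, $L$, $L+3$, $L+5$ are empty |
| 2 | Black up to $L$, White beyond |
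| 3 | White |
| 4, 9, 14 | Black |
| 5, 13 | White on $1$ and $2$ and Black beyond, except that $L+3$, $L+5$ are empty |
| 6, 12 | empty on $1$, White on $2$, Black beyond |
| 7, 11 | White up to $m+1$, Black beyond |
| 8, 10 | empty up to $m$, White beyond |

*Table 2: The frame. Rows are numbered from the top.*

```
 1   α X X X X β X O . O . O O O
 2   X X X X X X O O O O O O O O     K (Black)
 3   O O O O O O O O O O O O O O     V
 4   X X X X X X X X X X X X X X     wall
 5   O O X X X X X X . X . X X X
 6   . O X X X X X X X X X X X X
 7   O O O O X X X X X X X X X X
 8   . . . O O O O O O O O O O O     U1
 9   X X X X X X X X X X X X X X     Z
10   . . . O O O O O O O O O O O     U2
11   O O O O X X X X X X X X X X
12   . O X X X X X X X X X X X X
13   O O X X X X X X . X . X X X
14   X X X X X X X X X X X X X X     wall
```

*Figure 2: The left end of the frame, drawn with $m=3$ and $L=6$. X is Black and O is White. The points $\alpha$ and $\beta$ are empty.*

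The corner chain $K$ has the liberties $\alpha$ and $\beta$. White *takes the ko* by playing at $\beta$, which captures one stone and leaves $K$ with one liberty. The White chain $V$ has exactly two eyes. The Black chain $Z$ shares $m$ liberties with each of the one-eyed White chains $U_1$ and $U_2$. These three chains are the seki. All Black chains other than $K$, $Z$ and the ko stone have two eyes, and we call them *walls*.

Let $\mu$ be the margin if White owns $V$, $U_1$, $U_2$ and their eyes, the $2m$ shared liberties are neutral, and Black owns everything else. The komi is
$$\mu-2n^2-\tfrac12 .$$

**Lemma 3 (Black's strategy).** *If Maker, moving first, wins the position of the cycle game, then Black wins under PSK with a first move in the maze.*

**Lemma 4 (White's strategy).** *Under PSK, White wins in each of the following cases:*

- *Breaker, moving second, wins the position of the cycle game.*
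- *Black's first move lies in his certified territory, and Breaker wins the cycle game after it. A move off the link points counts as a skipped turn.*
- *Black never plays in the maze.*

*Under basic ko, White always wins.*

*Proof sketch for Lemmas 3 and 4.* The seki behaves like Nim with two equal heaps. White loses a chain if she fills a shared liberty first. If Black fills one, she must answer on the other side. So Black has $k$ ko threats that White cannot remove.

After each threat Black retakes the ko. Under basic ko, White passes and takes it again, until the threats run out. Under PSK she must change the board each time, and only the maze is safe for that.

If both players fill the maze and it stays connected, its $2k+1$ empty points give White $k$ moves. If Black splits it, each piece has a last empty point on which White cannot play. She then falls at least one move short. ∎

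## 5 Discussion

Theorem 2 is consistent with the static lemma of Kharma and Schintke. Black can always secure his certified area. What the lemma leaves open is how many moves White gets there, and that number decides the ko. Two consequences follow for boards with $N$ points.

**Corollary 1 (Summaries).** *Suppose that a polynomial-time function maps the contents of Black's certified area to $O(\log N)$ bits. Suppose that, for histories without captures, these bits determine the PSK winner when combined with the rest of the position and the komi. Then PSPACE ⊆ P/poly.*

This covers any fixed number of efficiently computable counts, such as area, eyes and spare moves of each player.

**Corollary 2 (Pruning).** *Suppose that a polynomial-time rule, given a position, its history and the komi, selects one move in the mover's certified territory. Suppose that this move wins under PSK whenever some move in that territory wins. Then NP = PSPACE.*

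The proofs use superko only to forbid an immediate ko recapture. Every move that they need to be legal creates a new board. The results therefore also hold under situational superko. No long repetition is involved. The hardness comes from the same difference between the rule sets that Kharma and Schintke found on 4×7.

## 6 Related Work

Go is PSPACE-hard [Lichtenstein and Sipser, 1980], and it is EXPTIME-complete under Japanese rules [Robson, 1983]. PSPACE-hardness persists for ladders [Crâşmaru and Tromp, 2000] and for kill-all Go [Zhang, 2019]. The closest hardness result is Wolfe's for sums of simple endgames separated by living stones [Wolfe, 2002]. All of these reductions encode the instance in points whose owner is undecided. To our knowledge, Theorem 2 is the first that encodes it entirely in a statically certified area.

Static safety goes back to Benson [1976] and Müller [1997]. The pure-eye analysis, the pruning rule and its failure on 1×12 are due to Kharma and Schintke [2026]. Our ko is modelled on their analysis of 4×7. It is folklore that superko can turn a game into a contest of board-changing moves, with molasses ko as the usual example. Sekis described by numbers of shared liberties were studied by Gol'berg et al. [2014].

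On graphs, the connectivity game was solved by Lehman [1964], and the cycle game is solvable in polynomial time [Duchêne et al., 2023]. So links of size three are needed in Theorem 1, unless P = PSPACE. Bonnet et al. [2014] use ring threats by both players to prove Havannah hard. Our proof defines regular play and refutes each deviation by a pairing, a scheme we take from Rahman and Watson [2021] and Galliot [2025]. Row programs adapt the idea of planar formulas [Lichtenstein, 1982] and use the standard crossover from three exclusive-or gates [McColl, 1981].

## 7 Conclusion

Under PSK, knowing the owner of a territory does not settle the play inside it. One ko and one seki suffice to make that play PSPACE-hard. Unless NP = PSPACE, pruning to a single tempo move remains incomplete under every polynomial-time choice of that move.

*Limitations.* Our boards are large, and the komi grows with them. The uncertified part has five chains, but their size is not bounded. We do not know whether hardness persists with a bounded number of uncertified points. Corollary 2 does not cover rules that keep two or more moves. The results say nothing about the values of empty boards, and the proofs have not been checked by machine.

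## A Proofs

### A.1 Proof of Lemma 1

A *cable* is a pair of adjacent entries that have opposite values whenever the recorded clauses hold. Its value is that of its first entry. We insert one cable for each variable of the quantifier prefix, in order. We then evaluate the quantifier-free part by the following operations.

*Duplication and negation.* From $\xi\,\bar\xi$, one guess and four copies give
$$\xi\;\xi\;\bar\zeta\;\bar\zeta\;\zeta\;\zeta\;\bar\xi\;\bar\xi .$$
Checking $(\xi\vee\bar\zeta)$ and $(\zeta\vee\bar\xi)$ forces $\zeta=\xi$. It leaves $\xi\,\bar\zeta\,\zeta\,\bar\xi$, which is two cables of value $\xi$. Dropping the outer entries leaves one cable of value $\bar\xi$.

*Conjunction.* Start from adjacent cables of values $\xi$ and $\eta$, and negate the second. Guess $\bar\zeta\,\zeta$ after the first entry, duplicate this cable, and copy one entry to obtain
$$\xi\;\bar\zeta\;\zeta\;\bar\zeta\;\bar\zeta\;\zeta\;\bar\xi\;\bar\eta\;\eta .$$
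Check $(\xi\vee\bar\zeta)$, then $(\zeta\vee\bar\xi\vee\bar\eta)$, and then $(\bar\zeta\vee\eta)$. This forces $\zeta=\xi\wedge\eta$ and leaves the cable $\zeta\,\bar\zeta$.

*Exchange.* With $\theta=\neg(\xi\wedge\eta)$ we have $\xi\oplus\eta=(\xi\wedge\theta)\vee(\theta\wedge\eta)$. This needs only the operations above on adjacent cables. Three such steps exchange two cables:
$$(\xi,\eta)\to(\xi,\xi\oplus\eta)\to(\eta,\xi\oplus\eta)\to(\eta,\xi).$$

So polynomially many operations compute a cable for the quantifier-free part. We check its first entry and drop everything else. All auxiliary variables are existential, come after the prefix, and have exactly one value that satisfies their defining clauses. The two formulas are therefore equivalent. ∎

### A.2 Proof of Theorem 1

The game has at most as many rounds as links, so it lies in PSPACE. For hardness, take the graph $\Gamma$ of a row program. The variables of the program are those of the forks and the universal selectors.

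The clause of a shift block says that the pushed literal implies the popped one. So an assignment that satisfies the clauses of all blocks also satisfies those of the program. Conversely, a satisfying assignment of the program extends to all blocks. Make every constant true, and give each shifted literal the value of its original.

We order the parts block by block: selector, switches, test, exit, and the fork if one follows.

**A true formula.** Maker plays the parts in order. He follows a winning strategy for the existential variables and extends it as above. He keeps his links connected to the root, and he connects every true literal to it.

In an existential selector or a fork he takes the link of the true literal. In a switch he takes a link that leads to a true literal if there is one, and otherwise he omits the switch. In a test he takes $c$, and in an exit he takes $a$. Each of these moves threatens to close a cycle with the other link of the part. For a test this holds because the clause is true, so $y$ is connected to the root. Breaker's answers are therefore forced.

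In a universal selector he takes $t$. Now any two of $h,h',e$ close a cycle, so Breaker must take one of them. Maker takes a remaining one of $h,h'$ and regards its literal as true. Breaker must take the third link.

In the last block, $c$ threatens both $d$ and $f$, and Maker wins.

**A false formula.** Breaker fixes a winning strategy for the universal variables. To *pair* two free links means to take one as soon as Maker takes the other.

Her *default* is to pair the two links of every part other than a universal selector. If Maker starts a universal selector with $t$, she takes $h$ or $h'$ and pairs the two links that remain. If he starts it with another link, she takes $t$. She follows the default wherever nothing else is prescribed below. We use two facts.

- **(F1)** A part played by default closes no cycle with the earlier parts. Indeed, each of Maker's links in it meets his earlier links in at most one node. In a universal selector we list them in the order $t,h,h',e$.
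- **(F2)** Maker never gets both links of a switch or fork, so its node $z$ is a dead end. Hence a cycle through a fork continues through a switch, and a cycle through a switch continues to the link $d$ of its clause. A cycle through $d$ contains $c$. So a test played by default keeps $d$ and its switches off all cycles.

*Regular play.* Breaker keeps a *current* block, initially the first, and a partial assignment. When she takes the link of a literal whose variable has no value, that literal becomes false. The following moves by Maker are regular. We describe unmirrored blocks, as the mirrored ones are symmetric.

- **(R1)** He takes a link of a switch, of a fork, or of an existential selector in the current or an earlier block. Or he takes a link paired in (R2) or (R3). She takes its partner.
- **(R2)** He takes $t$ in the current block. She takes the link of the literal that her universal strategy makes false, and pairs the other two links.
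- **(R3)** He takes $c$ in the current block, after $t$ if the block is universal. She answers as described next.
- **(R4)** He takes $a$ in the current block, after $c$. She takes $b$, and the next block becomes current.

In (R3) she applies the first case that fits.

- *(a) The clause has a true literal.* She takes $d$. If the selector's variable has no value, she makes $\ell'$ true.
- *(b) All literals of the clause are false.* She takes $f$.
- *(c) The block's own literal $\ell$ is the only literal of the clause without a value.* She takes $h$ and pairs $h'$ with $f$.
- *(d) Otherwise,* the block is a shift block whose entry $A$ is a fork literal without a value. If $\ell$ is false, she takes the other link of the fork and pairs the link of $A$ with $d$. If $\ell$ has no value, she takes $h'$ and pairs $h$ with $d$.

Regular play continues after (a) and (d). In both cases the clause is then true and the selector's variable has a value. This also shows that the four cases are exhaustive. A fork that has no value after its two shift blocks receives an arbitrary one. So in (R2) all earlier variables have values.

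A literal that is declared false without Breaker holding its link occurs in no later clause. Hence she holds the link of every false literal in the clause being tested.

Case (d) creates no cycle. If Breaker gets $d$, then (F1) applies. Suppose Maker gets $d$. In the first subcase she holds the links of both $A$ and $\ell$. These literals occur in no other clause, so $d$ lies on no cycle. In the second subcase she holds $h$ and $h'$. Listing $d$ before $c$, each again meets Maker's earlier links in at most one node.

Cases (b) and (c) win for Breaker. She holds the links of all literals of the clause. A cycle through $d$ would have to leave one of these literals towards another clause. That clause was not handled by (d), so (F2) excludes the cycle. By (F1), every cycle therefore contains $f$. In case (b) she holds $f$. In case (c) a cycle through $f$ must pass the selector through $h'$, which is paired with $f$.

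In the last block, cases (a) and (d) would complete a satisfying assignment, against the choice of her strategy. So the last link $c$ is free as long as play is regular, and Maker has no cycle.

*Irregular moves.* Table 3 lists all other moves. For a given block, $a^-$ and $b^-$ are the exit links of the preceding block. We write $g$ for the unique link of the given block's selector that meets $b^-$. Every answer, and every link to be paired, is free because play was regular so far.

| | Maker takes | Answer | New pairs |
|---|---|---|---|
| 1 | $f$ | the last $c$ | none |
| 2 | $d$ or $a$, while $c$ is free | $c$ | $(b,f)$, if the block has an exit |
| 3 | $b^-$ | $a^-$ | $(g,f)$, and $(h',e)$ if the block is universal |
| 4 | a selector link of a later block | $a^-$ | $(b^-,f)$, and two free links among $t,h',e$ if the block is universal |
| 5 | $h$, $h'$ or $e$ in the current universal block, while $t$ is free | $t$ | $f$ with a free one of $h,h'$ |
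| 6 | $c$ in a universal block, while $t$ is free | $t$ | $(h,h')$ and $(d,f)$ |
| 7 | $c$ in a later block with an existential selector | $a^-$ | see below |

*Table 3: Breaker's answers to irregular moves. In rows 3 to 7 the new rules replace the selector's default, and in row 2 they replace the exit's default.*

In rows 1 to 5 no cycle avoids $f$. This follows from (F1), with two additions. In row 2 Maker may get both $a$ and $b$, but without $c$ they meet the earlier parts only in $v$. In rows 3 and 4 the selector is attached to the earlier parts through at most one of $p,q$. Its only possible internal cycle uses $t$, $h'$ and $e$, and so contains a pair.

By (F2), a cycle through $f$ must follow the spine past the link that Breaker has just taken. In row 1, and in row 2 for the last block, this is impossible. Otherwise it needs $b$ in row 2, $g$ in row 3, $b^-$ in row 4, and both $h$ and $h'$ in row 5. In each case it contains a pair.

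In row 6, every cycle contains $d$ or $f$, and so passes between the earlier blocks and the spine from $v$ onwards. There are three passages: $d$, $f$, and the path through $h$ and $h'$. A cycle needs two of them, and the pairs allow only one.

In row 7, (F1) and (F2) leave three kinds of cycles:

- A cycle without $d$ contains $b^-$, $g$ and $f$.
- A cycle from $d$ to the block's own literal $\ell$ contains $d$ and $h$.
- A cycle from $d$ to an earlier literal contains $d$ and $f$, or it contains $d$, $b^-$ and $g$.

If $d$ can lead only to $\ell$, Breaker pairs $(d,h)$ and $(b^-,f)$. If it can lead only to earlier literals, she pairs $(d,f)$ and $(b^-,g)$.

Otherwise the block is a shift block whose switch is untouched. Let $o_1$ lead to $A$ and $o_2$ to $\ell$. She waits for Maker's first move among $o_1,o_2,d,h,g,b^-,f$.

- If it is $o_1$ or $o_2$, she takes the other and uses the matching pairs above.
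- If it is $d$, she takes $o_1$ and pairs $(o_2,h)$ and $(b^-,f)$.
- Otherwise she takes $d$ and pairs two free links among $b^-,g,f$.

Each of the three kinds of cycles now contains a pair or one of her links. So Breaker wins. ∎

### A.3 Proof of Lemma 2

Put a vertex into every face of $\Gamma$. Join it to each link once for every corner that the link has in this face. Delete the nodes of $\Gamma$, and call the resulting plane graph $\Gamma^*$. Its links have degree at most three.

Deleting a link from $\Gamma$ merges the faces at its corners. So, for a set $S$ of links, the faces of the graph formed by the nodes and $S$ correspond to the components of $\Gamma^*-S$. A plane graph has one face exactly when it is a forest. Hence $\Gamma^*-S$ is disconnected exactly when $S$ gives a cycle.

Attach $2M$ leaves to every face vertex. Add one more leaf if necessary, so that the free links and the leaves together have an odd number $2k+1$. Then $k\ge M$. Replace every face vertex by a tree of maximum degree three, preserving planarity, and subdivide parallel edges. The result has $O(k)$ vertices.

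Draw this graph on a grid, add a ring of unused cells, and scale by six. Two points of the drawing are now adjacent only if they are consecutive on an edge. Leave the free links and the leaves empty. Put Black stones on Maker's links and White stones on all other points of the drawing.

The interior of each cell is a $5\times5$ square. Leave the second and fourth points of its middle row empty. Fill all remaining points of an $n\times n$ square with Black stones.

Every point of the drawing has at most three neighbours in the drawing, so it touches a Black stone off the drawing. Every Black chain contains the stones of a cell interior, and so has two eyes. This proves (a). Properties (b) and (c) follow from the construction of $\Gamma^*$. ∎

### A.4 The History and the Value of a Capture

Every chain of our position has a liberty. We can therefore place its stones one at a time without any capture. The player with fewer stones passes in the first rounds. No two passes are consecutive, and the last move is a White stone.

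A stone on a point that has never held its colour creates a new board. This settles the superko legality of all moves below, except for ko captures.

Suppose that a player has just captured a chain with $j$ points next to one of that player's two-eyed chains. By playing on these points for as long as possible, the player gets at least $\lfloor j/2\rfloor$ of them permanently. Each changes the margin by two. We call this *claiming* the points.

The seki is *balanced* if both eyes are empty and $Z$ shares the same positive number of liberties with $U_1$ and $U_2$.

**Lemma 5.** *Suppose that Black is to move under PSK, has filled no eye of a wall, and no chain of the seki has been captured. He wins in each of the following cases.*

1. *One of $U_1,U_2$ has at most $j$ liberties, and $Z$ shares $j$ liberties with the other.*
2. *The seki is balanced and $V$ has one liberty.*

*Proof.* In the first case, let $U_1$ be the chain with at most $j$ liberties. Black fills them, the eye last. White has at most $j-1$ moves in between, so $Z$ keeps a liberty on the other side. She cannot gain liberties for $U_1$, since it touches only $Z$ and a wall. So Black captures $U_1$.

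He then claims the points of row 8 beyond column $m+1$. The first such stone joins $Z$ to the wall. Afterwards he passes. Compared with $\mu$, he can lose only the maze, the $2L+1$ points of the corner, and the $2m$ neutral points. As $m<L$ and $C=8L$, the margin is at least
$$\mu-2n^2-2(2L+1)-2m+2\left\lfloor\frac{C-m-1}{2}\right\rfloor>\mu-2n^2 .$$

In the second case he captures $V$ and claims the $C$ points of row 3. If White ever plays on a liberty of $U_1$ or $U_2$, the first case applies. Otherwise $Z$ survives, and the same bound holds. ∎

### A.5 Proof of Lemma 3

Consider the regions into which Black has cut the maze. Let the *surplus* $s$ be the number of their empty points minus the number of regions. Initially $s=2k$. White cannot capture a wall, so she cannot fill the last empty point of a region. Each of her maze moves thus requires $s>0$ and lowers $s$ by one.

Black plays as follows.

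- At the start, and after every White move in the maze, he plays in the maze if $s>0$. Otherwise he passes.
- If White takes the ko, he fills a liberty shared with $U_1$. Unless she fills one shared with $U_2$, he wins by Lemma 5. If she does, he retakes the ko. The two new stones in the seki make this legal.
- If White passes while he holds the ko, he passes too, unless the game has already ended.

White's only other legal moves fill an eye of $V$ or a liberty of $U_1$ or $U_2$. They lose by Lemma 5.

In the maze, Black takes link points as long as any is empty, following Maker's winning strategy. This lasts for at most $M$ of his moves. During that time every White chain keeps an empty leaf, so nothing is captured. Each of these moves lowers $s$ by at least one. The move that completes his cycle splits the maze, by Lemma 2(c), and lowers $s$ by at least two. Afterwards he takes a leaf in a region with at least two empty points. This captures nothing and lowers $s$ by one.

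Suppose that White could make a $k$-th maze move. Then $s$ was positive throughout, so Black has made $k\ge M$ maze moves before it. Hence
$$s\le 2k-(k-1)-(k+1)=0,$$
a contradiction. So she makes at most $k-1$ maze moves.

After Black retakes the ko, White cannot take it back at once. She must play in the maze or pass. She therefore takes the ko at most $k$ times. As $m=k+1$, the seki is balanced after every exchange.

Unless Lemma 5 applies, the game thus ends with the corner unchanged. The stones on the shared liberties cancel, and the maze costs Black at most $2n^2$. The margin is at least $\mu-2n^2$, which exceeds the komi. ∎

### A.6 Proof of Lemma 4

Until she has captured $K$ or $Z$, White uses the first rule that applies.

1. If Black has just filled a shared liberty, she fills one on the other side of $Z$.
2. If $K$ has one liberty, she captures it.
3. If Black has just retaken the ko, she plays in the maze.
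4. Otherwise she takes the ko.

We call the two moves of rule 1 an *exchange*. The $m$-th exchange captures $Z$. Until then, Black cannot capture $U_1$ or $U_2$.

*Both captures win.* After capturing $Z$, she claims the points of row 9 beyond column $m$. Her first stone there joins $U_1$ and $U_2$ into a chain with two eyes. The margin is at most
$$\mu+2m-2\left\lfloor\frac{C-m}{2}\right\rfloor<\mu-L .$$
After capturing $K$, she claims its $L$ points in row 2 and then passes, but she keeps following rule 1. If that rule captures $Z$, the previous bound applies. Otherwise the margin is at most $\mu-L$. In both cases it is below the komi.

*Rule 3 applies at most $k$ times.* Once White has taken the ko, any Black move other than an exchange or a retake lets her capture $K$. A retake is illegal unless an exchange came first. Only $m-1=k$ exchanges are possible without losing $Z$.

*Rule 3 can be followed.* Apart from exchanges, Black has one move before White first takes the ko. He has one more between each of her maze moves and her next ko capture. So their turns in the maze alternate, and he has made at most $j$ maze moves before her $j$-th.

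She follows Breaker's winning strategy on the link points. When it prescribes nothing, or if Black never enters the maze, she takes any maze point that has never been occupied. In all three cases of the lemma, Black's links contain no cycle. By Lemma 2(c), the maze points that he has never taken are connected. Before her $j$-th move, at least
$$2k+1-j-(j-1)\ge2$$
of them have never been occupied. So no White stone of the maze has been captured, and her new stone has a liberty.

*Rule 4 can be followed.* The first time, $\beta$ has never held a White stone. Later, she has played in the maze since she last held the ko. That stone is still on the board, or it has been captured together with original White stones of the maze. Neither was true of any earlier board with a White stone on $\beta$. So the capture creates a new board.

White never passes before she captures $K$ or $Z$, so she wins.

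Under basic ko, she passes in rule 3. Black's next move cannot end the game, and rule 4 is legal afterwards. Black still needs an exchange before each retake. The rest of the argument is unchanged and does not use the maze. ∎

### A.7 Proofs of Theorem 2 and the Corollaries

*Theorem 2.* Apply Lemma 1, the construction of Section 3 and Lemma 2, and add the frame. Section A.4 gives the history.

Every wall has two one-point eyes and so lies in Black's $X^*$. By Lemma 2(a), the maze lies in his $T^*$. Likewise, $V$ and its eyes are certified for White. What remains are $K$, the ko stone, $Z$, $U_1$, $U_2$ and their liberties. This proves the first claim.

The board size determines $k$, and hence the frame and the komi. All points below the frame are certified for Black. This proves the second claim. The other three follow from Section A.2 and Lemmas 3 and 4. ∎

*Corollary 1.* For fixed $k$, our positions differ only inside Black's certified area. There are polynomially many summaries, so a table of polynomial size lists the winner for each. For formulas of a given length, $k$ is polynomially bounded. With the tables for these values of $k$ as advice, Theorem 2 decides quantified Boolean formulas in polynomial time. ∎

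*Corollary 2.* Take a position of the cycle game that has no cycle yet and that Maker, moving first, wins. Build its Go position and apply the rule. By Lemma 3, some move in Black's certified territory wins, so the selected move wins.

If that move is a link point, then the link is a winning move for Maker, by Lemma 4. Otherwise Lemma 4 shows that Maker wins even after skipping his turn, so every free link wins.

This gives one polynomial-time strategy that wins every cycle game that Maker can win. Breaker therefore wins exactly when some sequence of her moves defeats this strategy, which is a condition in NP. By Theorem 1, and since PSPACE is closed under complement, NP = PSPACE. ∎
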